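# A sharp fourfold limit on the gain from a misaligned data set in uniform estimation of a Hölder mean function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two noisy data sets record the same function, the second on a time scale distorted by an unknown warp. Bhaumik and Sengupta (2017) measured the potential benefit of pooling them by treating the warp as known. We study how much of that benefit can be realised by a fixed-width confidence band. We assume normal errors, positive continuous design densities, a known Hölder class of exponent $\beta\le1$, and warps with slopes bounded away from zero and infinity. If small lags are among the possible warps, the second data set can at most quadruple the effective size of the first, even if it is replaced by its entire noise-free curve. If the warps also have uniformly bounded derivatives of each order, this is the only loss, and we obtain the exact asymptotic minimax width for every ratio of sample sizes. For an unknown lag, uniform designs and equal variances, the effective sample size is $\min(n_1+n_2,\,4n_1)$. For a small $C^\gamma$ ball of warps about the identity, the largest attainable factor lies between $4\gamma/(1+\sqrt\gamma)^2$ and $\min(\gamma,4)$.

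## 1 Introduction

Ice cores from different Antarctic sites record the same history of atmospheric carbon dioxide, but dating errors give each core its own time scale. The records can be aligned by dynamic time warping (Wang and Gasser, 1997), continuous monotone registration (Ramsay and Li, 1998) or other methods, and then pooled. One might expect every increase in the density of the second record to improve the result. We show that, for simultaneous inference, the benefit stops at a definite point.

Bhaumik and Sengupta (2017) studied the model
$$
y_{1i}=m(t_i)+\epsilon_{1i}\quad(i\le n_1),\qquad y_{2j}=m(g_0(s_j))+\epsilon_{2j}\quad(j\le n_2),\tag{1}
$$
in which $m$ is the target and $g_0$ is an unknown increasing warp. They proved consistency of the pooled Nadaraya–Watson estimator after consistent registration. To assess the potential improvement, they computed its mean squared error with $g_0$ known. This leaves open whether any estimator can do as well without knowing $g_0$. We take up that question for the maximum error over an interval.

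For a single data set, the exact minimax constant for this loss was found by Korostelev (1993) for $\beta\le1$ and by Donoho (1994) for higher smoothness. Bertin (2004) and Gaïffas (2007) treated random designs. For two curves, parametric warps can be estimated at the root-$n$ rate when they are well identified (Härdle and Marron, 1990), which is not the case uniformly over a Hölder class. Work on auxiliary samples includes minimax rates under an additive discrepancy (Cai and Pu, 2024) and sharp radii of Euclidean confidence balls under unknown bias (You, Yi and Cao, 2026). We know of no earlier exact sup-norm constant for (1).

Under the assumptions stated below, and for sufficiently smooth warps, there are two regimes. Until the pooled information reaches four times that of the first data set, ignorance of the warp costs nothing to first order. This needs no identifiability condition. Beyond that point, further misaligned observations are worth nothing to first order.

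## 2 Limitations of a Misaligned Data Set

We make the following assumptions throughout.

**A1** The times and errors in (1) are mutually independent. The $t_i$ and $s_j$ have densities $f_1$ and $f_2$ on $[0,1]$, continuous and positive on that interval. The errors are $N(0,\sigma_1^2)$ and $N(0,\sigma_2^2)$, respectively.

**A2** The mean belongs to the class $\Sigma$ of functions on $\mathbb R$ with $|m(t)-m(t')|\le L|t-t'|^\beta$, where $0<\beta\le1$.

**A3** The warp belongs to a fixed class $\mathcal G$ of continuously differentiable maps of $\mathbb R$ with $1/\Lambda\le g'\le\Lambda$. The interval of interest $J$ is compact, has positive length, and has a fixed neighbourhood contained in $[0,1]\cap g([0,1])$ for all $g\in\mathcal G$.

Estimators may be randomized and may use everything above except $m$ and $g_0$. Limits are taken as $n_1\to\infty$, with $n_2$ an arbitrary function of $n_1$. Fix $\alpha\in(0,1)$. The smallest half-width of a band of level $1-\alpha$ is
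$$
w_n=\inf\Big\{w:\ \text{some }\hat m\text{ has }\sup_{m\in\Sigma,\ g_0\in\mathcal G}P\Big(\sup_J|\hat m-m|>w\Big)\le\alpha\Big\}.
$$

The two data sets carry information at time $t$ with densities
$$
I_1(t)=\frac{n_1f_1(t)}{\sigma_1^2},\qquad I_{2,g}(t)=\frac{n_2\,f_2(g^{-1}(t))\,(g^{-1})'(t)}{\sigma_2^2}.
$$
For $1\le c\le\infty$, define
$$
I(c)=\inf_{t\in J,\ g\in\mathcal G}\min\{I_1(t)+I_{2,g}(t),\ cI_1(t)\},\qquad
\psi(I)=L^{\frac1{2\beta+1}}\left(\frac{(\beta+1)\log n_1}{2\beta^2I}\right)^{\frac\beta{2\beta+1}}.
$$
Thus $I(1)$ is the least information in the first data set, $I(\infty)$ is the least pooled information, and $I(c)=\min\{I(\infty),cI(1)\}$. The quantity $\psi(I(1))$ is the Korostelev–Bertin value for the first data set alone.

**Theorem 2.1.** *Suppose A1–A3 hold and, for some $\delta>0$, $\mathcal G$ contains the lags $s\mapsto s+\tau$ with $|\tau|\le\delta$. Then*
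$$w_n\ge(1-o(1))\,\psi(4I(1)).$$
*This remains true if the entire function $m\circ g_0$ is revealed.*

The example is a periodic train of troughs, one of which has been turned into a peak. The second data set shows this shape but does not date the peak. In the usual one-sample lower bound, each position has its own unknown sign, and an error occurs when the noise somewhere covers half the distance from trough to peak. Here the noise must cover the whole distance. This factor of two in noise level is a factor of four in information. Hiding a bump at an unknown location is a standard device in testing (Lepski and Tsybakov, 2000).

Rougher warps can lower the limit further.

**Theorem 2.2.** *Suppose A1–A3 hold, and let $\gamma\ge1$ be an integer. Suppose that, for some $\delta>0$, $\mathcal G$ contains every infinitely differentiable $g$ such that $g(s)-s$ and its first $\gamma$ derivatives are bounded by $\delta$. Then*
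$$w_n\ge(1-o(1))\,\psi(\gamma I(1)),$$
*even if $m\circ g_0$ is revealed.*

## 3 Estimation of Mean Function

Since $g_0$ need not be identifiable, our estimator keeps a short list of plausible warps. Call $\mathcal G$ *$\gamma$-smooth* if its members have uniformly bounded derivatives of orders $1,\dots,\gamma$. Assume this for an integer $\gamma\ge2$, and put
$$
a=\gamma^{-1/2},\qquad c_\gamma=\frac4{(1+a)^2},\qquad \kappa=\sqrt{\frac{1-a}{1+a}},\qquad I=I(c_\gamma).
$$
We describe the estimator for $n_2\asymp n_1$; the other cases are handled in the proof. Fix $\eta\in(0,0.1)$ and write
$$
\psi=\psi(I)=Lh^\beta,\quad N=1/h,\quad \ell=\log N,\quad k(x)=(1-|x|^\beta)_+,\quad k_j=\int k^j,\tag{2}
$$
where the first equation defines the bandwidth $h$.

**Step 1: candidates.** Take a grid of spacing $h/\ell$ in $J$. Divide $J$ into $O((N\ell)^{a^2})$ blocks of length of order $(h/\ell)^{1/\gamma}$, each containing $O((N\ell)^{1-a^2})$ grid points. Choose them short enough that, on the $h$-neighbourhood of a block, every $g^{-1}$ is within $h/\ell$ of its Taylor polynomial $\Pi_g$ of degree $\gamma-1$. Each block is treated separately from now on.

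The Taylor coefficients are bounded. Hence there is a set $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|=O(\ell)$ such that every $g^{-1}$, $g\in\mathcal G$, is within $3h/\ell$ of the inverse of a member of $\mathcal N$ on this neighbourhood.

**Step 2: smoothers.** Let $\hat m_1$ and $\hat m_{2,g}$ be the Nadaraya–Watson smoothers of $(t_i,y_{1i})$ and $(g(s_j),y_{2j})$, with kernel $k$ and bandwidth $h$. At a grid point $t$, put $q=\max\{1-I_1(t)/I,\,c_0\}$ and $p=1-q$. For a sufficiently small constant $c_0>0$,
$$
1/c_\gamma\le p\le I_1(t)/I,\qquad c_0\le q\le I_{2,g}(t)/I.\tag{3}
$$
Let $u=(1+\eta)\psi k_2/k_1$, and write $v(Z)=2\ell\operatorname{Var}(Z)$, conditionally on the design. Obtain $Y(t)$ and $X_g(t)$, $g\in\mathcal N$, by adding mutually independent centred normal variables to $\hat m_1(t)/u$ and $\hat m_{2,g}(t)/u$, so that
$$
v(Y(t))=1/p,\qquad v(X_g(t))=1/q.\tag{4}
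$$
The Appendix shows that this is possible with probability tending to one. When it is not, the estimate is set to zero.

**Step 3: scores.** For distinct $g,\tilde g\in\mathcal N$ and a grid point $t$, set
$$
U=X_{\tilde g}-X_g,\qquad V=X_g+X_{\tilde g}-2Y,\qquad z_t(g,\tilde g)=\left(\frac U{\sqrt{v(U)}},\frac V{\sqrt{v(V)}}\right).
$$
With $R=\sqrt{1-a^2}+\eta$, define the vote
$$e_t(g,\tilde g)=\operatorname{sign}(UV)\,\mathbf 1\{|z_t(g,\tilde g)|\ge R\}.$$
A positive vote means that $X_g$ is closer to $Y$ than $X_{\tilde g}$ is. Put
$$T(g,\tilde g)=\sum_te_t(g,\tilde g),\qquad T(g,g)=0,\qquad S(g)=\max_{\tilde g\in\mathcal N}T(\tilde g,g).$$
Note that $T$ is antisymmetric.

**Step 4: a random list.** A *list* is a nonempty subset of $\mathcal N$ with at most $K=(1+2\ell)^\gamma$ members. We use three definitions, none of which involves the data.

- A list *splits* at $t$ if two members satisfy $|g^{-1}(t)-\tilde g^{-1}(t)|\ge2\Lambda h$. Their smoothers at $t$ then use disjoint observations.
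- Two warps *agree* at $t$ if their inverses differ by at most $8\Lambda h/\ell$ on $[t-h,t+h]$.
- A list *covers* $g$ if, at every grid point of the block, it either splits or has a member agreeing with $g$.

With $B=\ell^{\gamma+3}$, define
$$
\operatorname{cost}(\mathcal L)=\max\Big\{0,\ \max_{g\in\mathcal L}\big(S(g)-2B\big),\ \max_{g\in\mathcal N\text{ not covered by }\mathcal L}\big(2B-S(g)\big)\Big\}.
$$
Draw a list $\hat{\mathcal L}$ with probability proportional to $\exp\{-\operatorname{cost}(\mathcal L)/\ell\}$.

**Step 5: pooling.** Let $\lambda=\sqrt2/(\sqrt2+\sqrt p)$, and define
$$
Z_{g\tilde g}=pY+\frac q2(X_g+X_{\tilde g}),\qquad Z^*_{g\tilde g}=(1-\lambda q)Y+\frac{\lambda q}2(X_g+X_{\tilde g}).
$$
If $\hat{\mathcal L}$ splits at $t$, take $\tilde\theta(t)=Z^*_{g\tilde g}(t)$ for a splitting pair. Otherwise take $\tilde\theta(t)=Z_{g\tilde g}(t)$ for the members with the largest and smallest $X_g(t)$.

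Let $\hat\theta(t)$ be the point of $[Y(t)-\kappa^2,\,Y(t)+\kappa^2]$ nearest to $\tilde\theta(t)$. The estimate $\hat m$ at any point of $J$ is the value of $u\hat\theta$ at the nearest grid point.

Several ingredients are borrowed. Scoring by the worst pairwise test is in the spirit of Baraud, Birgé and Sart (2017). Step 4 uses the exponential mechanism of McSherry and Talwar (2007), and the use of its stability to control selection effects follows Dwork et al. (2015). The final truncation is a limited translation rule (Efron and Morris, 1971).

## 4 Large sample results

### 4.1 Uniform error of the proposed estimator

**Theorem 4.1.** *Suppose A1–A3 hold and $\mathcal G$ is $\gamma$-smooth for an integer $\gamma\ge2$. Then*
$$
w_n\le(1+o(1))\,\psi(I(c_\gamma)),\qquad c_\gamma=\frac{4\gamma}{(1+\sqrt\gamma)^2}.
$$

The proof shows that a listed warp can be badly wrong at only a few grid points. Because these points are few, the noise of the first data set is smaller there than its overall maximum, and the truncation repairs the error. The factor $(1+a)^2$ in $c_\gamma$ has the same origin as in exact recovery of a sparse support (Genovese et al., 2012).

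### 4.2 Attainable improvement due to additional data

**Theorem 4.2.** *Suppose A1–A3 hold.*

*(a) If $\mathcal G$ contains all sufficiently small lags and is $\gamma$-smooth for every $\gamma$, then*
$$w_n\sim\psi\big(\min\{I(\infty),\,4I(1)\}\big).$$

*(b) If $\mathcal G$ is $\gamma$-smooth for some $\gamma\ge2$ and $I(\infty)\le c_\gamma I(1)$, then $w_n\sim\psi(I(\infty))$. Revealing $g_0$ would not change this.*

*(c) If $\mathcal G$ satisfies the condition of Theorem 2.2 with $\gamma=1$, then $w_n\sim\psi(I(1))$.*

In (a), the bounds on successive derivatives may grow arbitrarily fast, so infinite-dimensional classes are included. If $\mathcal G$ consists of lags, the designs are uniform and $\sigma_1=\sigma_2$, the optimal band is that of a single data set of size
$$\min(n_1+n_2,\ 4n_1).$$
The first $3n_1$ misaligned observations count in full, and the rest do not count. For a Lipschitz mean, the band can be narrowed by the factor $4^{-1/3}\approx0.63$ and no further.

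## 5 Concluding remarks

The known-warp benchmark is attainable in uniform estimation when the warps are smooth and the second data set is of moderate size. For a much denser second data set it is too optimistic, even in rate.

For a $C^\gamma$ ball with $2\le\gamma<\infty$, we have only bracketed the largest attainable factor. With three derivatives, the number used in the mean squared error calculation of Bhaumik and Sengupta (2017), it lies between $c_3\approx1.61$ and $3$. We have not determined the constant for $\beta>1$. The estimator establishes attainability and is not proposed as a computational method.

## Appendix: Proofs of theoretical results

In each proof, the notation (2) refers to a specified $I\asymp n_1$. Positive constants $c,C$ may depend on $\eta$. All remainders are uniform in the mean, the warps and the location. Since $k_2=4\beta^2/\{(\beta+1)(2\beta+1)\}$,
$$
I\psi^2hk_2=\frac{2\log n_1}{2\beta+1}\sim2\ell.\tag{5}
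$$

Divide $[0,1]$ into equal cells of length of order $h/\ell$. By Bernstein's inequality, with probability tending to one, every cell count of the first design differs from its mean by $o(n_1h/\ell)$. The same holds for the second design if $n_2=O(n_1)$. We condition on such designs.

If $F$ is bounded, is supported on an interval of length $O(h)$, and oscillates by $o(1)$ on each cell, it follows that
$$
\sum_iF(t_i)=n_1\int Ff_1+o(n_1h),\tag{6}
$$
and likewise for the second design when $n_2=O(n_1)$.

Put $\bar m(t)=k_1^{-1}\int k(x)m(t+hx)\,dx$. Apply (6) to the kernel, its square, and its product with $(m-m(t))/\psi$. Together with A2 and (5), this gives
$$
|\bar m-m|\le\Big(1-\frac{k_2}{k_1}\Big)\psi,\qquad E\hat m_1=\bar m+o(\psi),\qquad v(\hat m_1(t))\sim\Big(\frac{\psi k_2}{k_1}\Big)^2\frac I{I_1(t)}.\tag{7}
$$
Taking $I=I(1)$ and a Gaussian union bound over the $O(N\ell)$ grid points recovers the known bound
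$$w_n\le(1+o(1))\psi(I(1)).\tag{8}$$

For the lower bounds, fix $\varepsilon\in(0,1)$ and put
$$\phi(t)=(1-\varepsilon)\psi\,k(t/h),\qquad d=(2+2^{1/\beta})h.$$
Any sum of translates of $\phi$, with coefficients in $[-1,1]$ and centres at least $d$ apart, belongs to $\Sigma$. Indeed, each term does, and points in different supports are at least $2^{1/\beta}h$ apart while their values differ by at most $2Lh^\beta$.

**Proof of Theorem 2.1.** Take $I=4I(1)$. Let $J_0\subset J$ be an interval of length $1/\ell$ containing a minimizer of $f_1$ on $J$. For the $M\asymp N/\ell$ integers $j$ with $jd\in J_0$, one of which we call $j_0$, define
$$
m_j(t)=2\phi(t-jd)-\sum_{i\in\mathbb Z}\phi(t-id),\qquad g_j(s)=s+(j-j_0)d.
$$
These pairs are admissible for large $n_1$, and $m_j\circ g_j=m_{j_0}$. Thus neither the second data set nor its mean function carries information about $j$.

Let $P_j$ be the law of the data under $(m_j,g_j)$. Let $Q$ be the same law with the mean of the first data set replaced by $-\sum_i\phi(\cdot-id)$. Under $P_j$, the variable $\log(dP_j/dQ)$ is $N(\nu_j^2/2,\nu_j^2)$, where by (5) and (6)
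$$
\nu_j^2=\frac4{\sigma_1^2}\sum_i\phi(t_i-jd)^2\sim2(1-\varepsilon)^2\ell.
$$
Hence $P_j(dP_j/dQ>N^{1-\varepsilon})\to0$ uniformly in $j$.

For any estimator, the events $E_j=\{\sup_J|\hat m-m_j|<(1-\varepsilon)\psi\}$ are disjoint. Therefore
$$
\frac1M\sum_jP_j(E_j)\le o(1)+\frac{N^{1-\varepsilon}}M\sum_jQ(E_j)\to0.
$$
So $w_n\ge(1-\varepsilon)\psi$ eventually. ∎

**Proof of Theorem 2.2.** Take $I=\gamma I(1)$ and $J_0$ as above. With $H=\lceil\ell\rceil$, put
$$
F(t)=\sum_{i=0}^H\Big(1-\frac iH\Big)\{\phi(t-id)-\phi(t+(i+1)d)\}.
$$
The difference $F-F(\cdot-d)$ consists of one translate of $\phi$ with coefficient $2$ and $2H$ translates with coefficient $-1/H$. The squares of these coefficients sum to $4+o(1)$.

Choose $M=N^{1/\gamma-o(1)}$ points $\zeta_l\in J_0$ with spacing $\Delta=\ell^2h^{1/\gamma}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/4,1/4]$, and supported in $(-1/2,1/2)$. For $\omega\in\{0,1\}^M$, set
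$$
m_\omega(t)=\sum_lF(t-\zeta_l-\omega_ld),\qquad g_\omega(s)=s+d\sum_l\omega_l\,\chi\Big(\frac{s-\zeta_l}\Delta\Big).
$$
The function $g_\omega(s)-s$ and its first $\gamma$ derivatives are $O(h\Delta^{-\gamma})=o(1)$, so $g_\omega\in\mathcal G$. The support of $F$ has length $O(\ell h)=o(\Delta)$. Hence $m_\omega\in\Sigma$, and $m_\omega\circ g_\omega=\sum_lF(\cdot-\zeta_l)$ does not depend on $\omega$.

Since $m_\omega(\zeta_l)=(1-2\omega_l)(1-\varepsilon)\psi$, an estimate with error below $(1-\varepsilon)\psi$ determines $\omega$. Under the uniform prior, recovery of $\omega$ consists of $M$ independent tests between two normal laws. Their standardized distances $2\nu_l$ satisfy
$$
\nu_l^2\sim I(1)(1-\varepsilon)^2\psi^2hk_2\sim2(1-\varepsilon)^2\log M.
$$
The probability of success is therefore at most
$$\prod_l\Phi(\nu_l)\le\exp\{-M^{1-(1-\varepsilon)^2-o(1)}\}\to0.\qquad∎$$

**Proof of Theorem 4.1.** Once $n_2/n_1$ exceeds a sufficiently large constant, discarding the excess observations does not change $I(c_\gamma)$. If $n_2/n_1\to0$, then (8) suffices. By passing to subsequences, we may assume $n_2\asymp n_1$ and use the estimator of Section 3.

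*Moments.* The densities of $g(s_j)$ are equicontinuous near $J$. So (6) gives the variance formula in (7) for $\hat m_{2,g}$, with $I_{2,g}$ in place of $I_1$. By (3), the variances before noise is added are eventually at most $1-\eta$ times those required in (4). Thus Step 2 is feasible. Because $k\ge0$, the correlation $\rho$ of $X_g(t)$ and $X_{\tilde g}(t)$ satisfies
$$0\le\rho\le1-\eta\qquad(g\ne\tilde g).\tag{9}$$

Fix a block, and let $g_*\in\mathcal N$ approximate $g_0$ as in Step 1. Write
$$\theta(t)=EY(t),\qquad b_g(t)=EX_g(t)-\theta(t).$$
If $g$ agrees with $g_*$ at $t$, then $|g_0(s)-g(s)|=O(h/\ell)$ whenever $|g(s)-t|\le h$. By A2 and (6), $E\hat m_{2,g}(t)=\bar m(t)+o(\psi)$. Hence
$$b_g(t)=o(1)\quad\text{whenever $g$ agrees with $g_*$ at $t$}.\tag{10}$$

Define $x_g(t)=|Ez_t(g_*,g)|$, with $x_{g_*}=0$, and
$$\mu(g)=\sum_tN^{-(R-x_g(t))_+^2}.$$
By (4), $U$ and $V$ are uncorrelated, so each $z_t$ has independent normal coordinates of variance $1/(2\ell)$.

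For $g\neq g_*$, the coefficients of $\Gamma=X_g-pY-qX_{g_*}$ sum to zero. Thus $\Gamma$ is a linear function of $z_t(g_*,g)$, and Cauchy–Schwarz gives $|E\Gamma|\le x_g\sqrt{v(\Gamma)}$. Since $v(\Gamma)=1/q+1-2\rho$, (9) and (10) yield, for all $g\in\mathcal N$,
$$|b_g(t)|\le x_g(t)\sqrt{(1+q)/q}+o(1).\tag{11}$$

*The selected list.* Call a list *good* if it covers $g_*$ and all its members have $\mu(g)\le4\ell B$. Given the design, this property is nonrandom.

By Lemma A.1 below, with probability at least $1-1/N$,
$$S(g_*)\le\ell^3,\qquad S(g)\ge\mu(g)/\ell-\ell^3\quad(g\in\mathcal N).$$
On this event every list of cost below $B$ is good. Lemma A.2, applied to $\{g:S(g)\le2B\}$, supplies a list of cost zero. So the chance of drawing a list of cost at least $B$ is at most $|\mathcal N|^Ke^{-B/\ell}\le1/N$. Therefore $\hat{\mathcal L}$ is good with probability at least $1-2/N$.

*The effect of selection.* Fix $t,g,\tilde g$. Let $\xi$ collect the errors and added variables that enter $Y(t)$, $X_g(t)$ and $X_{\tilde g}(t)$. The observations concerned lie in three intervals of length $O(h)$. For any pair of warps, changing $\xi$ therefore alters only $O(\ell)$ votes.

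Consequently every score and every cost changes by $O(\ell)$, and every selection probability changes by a bounded factor. Replacing $\xi$ by an independent copy in the selection probability gives
$$P(\hat{\mathcal L}=\mathcal L,\ E)\le C\,P(\hat{\mathcal L}=\mathcal L)\,P(E)\tag{12}$$
for every list $\mathcal L$ and every event $E$ determined by $\xi$.

For a good list $\mathcal L$, put
$$x(t)=\max_{g\in\mathcal L}x_g(t),\qquad r(t)=\eta+\sqrt{a^2+(R-x(t))_+^2}.$$
Then
$$\sum_tN^{-r(t)^2}\le N^{-a^2-\eta^2}\sum_{g\in\mathcal L}\mu(g)\le4K\ell B\,N^{-a^2-\eta^2}.$$
For each of the $O(K^2)$ statistics $Z$ among $Y(t)$, $Z_{g\tilde g}(t)$ and $Z^*_{g\tilde g}(t)$, with $g,\tilde g\in\mathcal L$, the inequality
$$|Z-EZ|\le r(t)\sqrt{v(Z)}\tag{13}$$
fails with probability at most $2N^{-r(t)^2}$.

Apply (12) and sum over statistics, grid points and good lists. Except with probability $2/N+\ell^CN^{-a^2-\eta^2}$, the selected list is good and satisfies all the inequalities (13). There are $O((N\ell)^{a^2})$ blocks, so this holds in every block with probability tending to one. We work on that event.

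*The error of pooling.* We claim that
$$|\tilde\theta(t)-\theta(t)|\le\kappa x(t)+r(t)+o(1).\tag{14}$$
Since $2\sqrt p(\sqrt2-\sqrt p)\le1$ and $\sqrt p\ge(1+a)/2$,
$$
\lambda^2q(1+q)=2(\sqrt2-\sqrt p)(1-\sqrt p)\frac{1+\sqrt p}{\sqrt2+\sqrt p}\le\frac{1-\sqrt p}{\sqrt p}\le\kappa^2.\tag{15}
$$

If the list splits at $t$, then (11) and (15) give $|EZ^*_{g\tilde g}-\theta|\le\kappa x+o(1)$. For a splitting pair, independence gives
$$
v(Z^*_{g\tilde g})=\frac{(1-\lambda q)^2}p+\frac{\lambda^2q}2=1+\frac q{2p}\{2(1-\lambda)^2-p\lambda^2\}=1.
$$
So (13) proves (14) in this case.

If the list does not split at $t$, some member $\bar g$ agrees with $g_*$ there. By construction, $\tilde\theta$ lies between the smallest and largest of the $Z_{\bar gg}$, $g\in\hat{\mathcal L}$. Each has $v(Z_{\bar gg})\le p+q=1$. By (10), (11), (15) and $\lambda\ge1/2$, its mean differs from $\theta$ by at most $q|b_g|/2+o(1)\le\kappa x+o(1)$. This completes the proof of (14).

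*The truncation.* Put $x_0=\sqrt{1-a^2}$ and $r_0(x)=\sqrt{a^2+(x_0-x)_+^2}$. Then
$$r(t)\le r_0(x(t))+2\eta,\qquad \sqrt{v(Y)}\le\frac2{1+a}=1+\kappa^2.$$

If $x(t)>x_0$, then (13) gives $|Y-\theta|\le(1+\kappa^2)a+4\eta=1-\kappa^2+4\eta$. Hence $|\hat\theta-\theta|\le1+4\eta$.

If $x(t)\le x_0$, note that the convex function $\kappa x+r_0(x)$ equals one at both $0$ and $x_0$. So (14) gives $|\tilde\theta-\theta|\le1+3\eta$. Also $|Y-\theta|\le1+\kappa^2+4\eta$. Thus $[Y-\kappa^2,Y+\kappa^2]$ meets the interval of radius $1+4\eta$ about $\theta$, and the latter contains $\tilde\theta$. It therefore also contains the projection $\hat\theta$.

Finally, $m$ varies by $o(\psi)$ between neighbouring grid points. By (7),
$$
\sup_J|\hat m-m|\le(1+4\eta)u+(1-k_2/k_1+o(1))\psi\le(1+6\eta)\psi.
$$
Since $\eta$ is arbitrary, the theorem follows. ∎

**Lemma A.1.** *In the setting of the preceding proof, for large $N$, with probability at least $1-1/N$,*
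$$T(g_*,g)\ge\mu(g)/\ell-\ell^3\quad\text{for all }g\in\mathcal N.$$

**Proof.** The case $g=g_*$ follows from $\mu(g_*)\le1$. Otherwise write $z=z_t(g_*,g)$, $x=|Ez|$, $\pi_t=P(|z|\ge R)$ and $\pi_t^-=P(e_t=-1)$. In two dimensions,
$$P(|z-Ez|\ge r)=N^{-r^2}\qquad(r\ge0).$$
Projection on the direction of $Ez$, or on any direction if $Ez=0$, gives
$$\pi_t\ge c\,\ell^{-1/2}N^{-(R-x)_+^2}.\tag{16}$$

If $x\le\eta/2$, then $\pi_t^-\le\delta_N:=N^{-(R-\eta/2)^2}$. The sum of $\delta_N$ over the grid points of the block is $o(1)$.

Suppose $x>\eta/2$. By (10), $EU=EV+o(1)$. By (3), (4) and (9), $v(U)$ and $v(V)$ are bounded away from zero and infinity. Hence the coordinates of $Ez$ have the same sign and comparable magnitudes. On $\{e_t=-1\}$ the coordinates of $z$ have opposite signs, so $\langle z,Ez\rangle\le(1-c)|z|x$. On that event,
$$
|z-Ez|^2\ge(|z|-x)^2+2c|z|x\ge(R-x)_+^2+cR\eta.
$$
Together with (16), this gives $\pi_t^-=o(\pi_t)$.

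In both cases $\pi_t^-\le\pi_t/10+\delta_N$. Therefore
$$
E\exp(-e_t)=1-(1-e^{-1})\pi_t+(e-e^{-1})\pi_t^-\le\exp(-\pi_t/3+3\delta_N).
$$
Each vote shares observations with only $O(\ell)$ others. Colour the grid with $D=O(\ell)$ colours so that votes of the same colour use disjoint variables and are thus independent. Hölder's inequality over the colours, as in Janson (2004), gives
$$
E\exp\{-T(g_*,g)/D\}\le\exp\Big\{\Big(-\tfrac13\sum_t\pi_t+o(1)\Big)\Big/D\Big\}.
$$
By Markov's inequality, $T(g_*,g)\ge\frac13\sum_t\pi_t-\ell^3$ except with probability $e^{-c\ell^2}$. Now use (16) and a union bound over $\mathcal N$. ∎

**Lemma A.2.** *For large $N$, every nonempty $\mathcal S\subset\mathcal N$ contains a list that covers all members of $\mathcal S$.*

**Proof.** The convex hull of $\{\Pi_g-\Pi_{\tilde g}:g,\tilde g\in\mathcal S\}$ is the unit ball of a norm on its span, which has dimension at most $\gamma$. The polynomials $\Pi_g$, $g\in\mathcal S$, lie in a translate of this ball. Choose a maximal $\mathcal L\subset\mathcal S$ whose polynomials are more than $1/\ell$ apart in this norm. Comparison of volumes gives $|\mathcal L|\le K$.

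Put $W(t)=\max_{g,\tilde g\in\mathcal S}|\Pi_g(t)-\Pi_{\tilde g}(t)|$. By maximality, each $g\in\mathcal S$ has a $\bar g\in\mathcal L$ with $|\Pi_g-\Pi_{\bar g}|\le W/\ell$ pointwise. If $\mathcal L$ does not split at $t$, then
$$W(t)\le2\Lambda h+2h/\ell+2W(t)/\ell,$$
so $W(t)\le3\Lambda h$. The inverse warps are $\Lambda$-Lipschitz, so on $[t-h,t+h]$ we have $W\le5\Lambda h+4h/\ell\le6\Lambda h$. On that interval,
$$|g^{-1}-\bar g^{-1}|\le(6\Lambda+2)h/\ell\le8\Lambda h/\ell.$$
Thus $\bar g$ agrees with $g$ at $t$. ∎

**Proof of Theorem 4.2.** Suppose first that $\mathcal G$ is 2-smooth and $I(\infty)\le4I(1)$, which forces $n_2=O(n_1)$. We use Korostelev's argument with $I=I(\infty)$. Choose $(t,g)$ attaining the infimum up to a factor $1+o(1)$, and reveal that $g_0=g$.

Consider the means $\sum_j\pm\phi(\cdot-jd)$, with $M\asymp N/\ell$ centres in a subinterval of $J$ of length $1/\ell$ containing $t$. By (5) and (6), applied to both designs, the signs give independent tests at standardized distances $2\nu_j$, with $\nu_j^2\sim2(1-\varepsilon)^2\log M$. As in the proof of Theorem 2.2,
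$$w_n\ge(1-o(1))\psi(I(\infty)).\tag{17}$$

Part (b) follows from (17) and Theorem 4.1. For the lower bound in (a), use (17) when $I(\infty)\le4I(1)$ and Theorem 2.1 otherwise. For the upper bound, use Theorem 4.1, the inequality $I(c_\gamma)\ge(c_\gamma/4)I(4)$, and $c_\gamma\to4$. Part (c) follows from Theorem 2.2 and (8). ∎
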